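# How Mixtures of Calibrated Multiclass Margin Losses Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two classes, a sum of convex classification-calibrated margin losses is always calibrated. Wang and Scott (2024) extended this rule to any number of classes for totally regular losses. We determine how far the rule can be pushed by finding every set of weights on which a mixture of two calibrated convex margin losses can fail to be calibrated. With three classes, these sets are exactly the unions of a compact set and an end interval. With four or more, they are exactly the $F_\sigma$ subsets of $(0,1)$. In particular, there are two calibrated losses whose proper mixtures are calibrated precisely at the irrational weights. We also characterize the calibrated losses that can safely be added to the cross entropy, and show that the reinforced hinge loss is not one of them. Finally, total regularity cannot be weakened to regularity, even for one real-analytic summand.

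## 1 Introduction

A classifier with $k\ge2$ classes is usually trained by minimizing a convex surrogate for the 01-loss. The basic requirement on a surrogate is *classification-calibration* (CC): driving its risk to the minimum must do the same for the 01-risk. A common way to obtain a new surrogate is to mix two existing ones, forming $(1-t)\mathcal L+t\mathcal L'$, and to tune the weight $t$.

When $k=2$, mixing is harmless. Bartlett et al. (2006) proved that a convex margin loss $\psi$ is CC exactly when $\psi'(0)$ exists and is negative, and this property survives addition.

For $k\ge3$, Wang and Scott (2024) identified the permutation equivariant, relative margin-based (PERM) losses as the counterpart of margin losses. They proved that *totally regular* PERM losses are CC (their Theorem 4.7) and are closed under sums (their Proposition 4.8). They left open how much of the binary theory holds without total regularity, and how to treat sums with other losses.

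We show that the binary sum rule breaks down as badly as it possibly can. A continuity argument forces the set of weights at which a mixture fails to be a countable union of closed sets, that is, an $F_\sigma$ set. From four classes on, there is no other restriction.

### 1.1 Our contributions

• **Theorems 2.2 and 2.3: all possible failure sets.** For each $k$, we determine exactly which sets of weights arise as the failure set of two convex CC PERM losses. For $m$ losses and $k\ge m+2$, every $F_\sigma$ subset of the weight simplex is a failure set.

• **Theorems 3.2 and 3.5: mixing with the cross entropy.** A convex CC PERM loss can be mixed with a totally regular loss at every weight if and only if none of its truncations has a kink across a tie for the top score. For $k\ge5$ we find all failure sets of mixtures with the cross entropy. A known SVM loss fails at every weight in $(0,1)$ (Proposition 3.4).

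• **Theorems 4.1 and 4.2: monotonicity and regularity.** Two non-increasing convex CC PERM losses fail either at no weight or at every weight in $(0,1)$. For regular losses, the second case occurs if and only if $k\ge4$.

### 1.2 Background

In this work a *loss* always means a nonnegative convex PERM loss. By the relative margin form (Wang and Scott, 2024, Theorem 2.5), this is a map $\mathcal L:\mathbb R^k\to\mathbb R^k$ with
$$\mathcal L_y(v)=\psi\big((v_y-v_j)_{j\ne y}\big),$$
where the *template* $\psi:\mathbb R^{k-1}\to[0,\infty)$ is symmetric and convex. Adjectives such as "strictly convex" and "non-increasing" refer to the template. The conditional risk at $p\in\Delta^k$ is $C_p(v)=\sum_yp_y\mathcal L_y(v)$.

**Definition 1.1** (Zhang, 2004). A loss is *CC* if
$$\inf\{C_p(v):v_y=\max v\}>\inf_vC_p(v)\qquad\text{whenever }p_y<\max p.$$

This is equivalent to the consistency transfer property for the argmax classifier (Wang and Scott, 2023).

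**Definition 1.2** (Levels and truncations). An integer $n\in\{2,\dots,k\}$ is a *level* of $\mathcal L$ if $\psi$ is everywhere non-increasing in the direction $(0,\dots,0,1,\dots,1)$ with $k-n$ ones. The *truncation* $\mathcal L^{(n)}$ is then the $n$-class loss with template
$$\psi^{(n)}(w)=\lim_{s\to\infty}\psi(w,s,\dots,s).$$

Thus $k$ is always a level, and $\mathcal L^{(k)}=\mathcal L$. For non-increasing $\psi$, every $n$ is a level and these are the truncations of Wang and Scott (2024).

Following them, $\psi$ is *semi-coercive* if all coordinates are bounded below on each of its sublevel sets. A loss is *regular* if $\psi$ is twice differentiable, strictly convex and semi-coercive, with all partial derivatives negative everywhere. It is *totally regular* if all its truncations are regular. The cross entropy $\mathcal L^{\sf CE}_y(v)=\log\sum_je^{v_j}-v_y$ is totally regular.

### 1.3 Related work

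• **Mixtures of losses.** The closest result is the sum rule of Wang and Scott (2024). Liu and Yuan (2011) mix two multiclass hinge losses and obtain Fisher consistency on half of the weight interval. Shi et al. (2015) mix the cross entropy with the Crammer–Singer loss. In both works one summand is already inconsistent. Hui et al. (2023) study a sum of the cross entropy and a square loss empirically. Williamson and Cranko (2023) combine proper losses through their superprediction sets, which differs from adding losses at a common score vector. We know of no earlier description of the possible failure sets.

• **Conditions for calibration.** Tewari and Bartlett (2007) characterize CC through the normals of a convex set and of its projections, and show that corners of either can cause inconsistency. Ramaswamy and Agarwal (2016) compute such normals from subgradients. Our Proposition A.5 is a score-space version of these ideas. Its proof borrows the extraction of a convergent subvector from Wang and Scott (2023). Khurana et al. (2025) give calibration conditions for differentiable surrogates, along with an example in which one cusp destroys calibration. These results concern one loss at a time.

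• **Prescribed kinks.** Convex functions with prescribed $F_\sigma$ sets of non-differentiability are known (Pavlica, 2004), and Lemma B.1 is a construction of that kind. The new step is to place each kink where exactly one mixing weight can reach it.

### 1.4 Notations

Let $[k]=\{1,\dots,k\}$, let $\Delta^k$ be the probability simplex, and let $a_+=\max\{a,0\}$. The basis vectors are $e_j$ and the all-ones vector is $\mathbf 1$. We write $\operatorname{top}(v)=\{j:v_j=\max v\}$ and call $v$ a *tie* if $|\operatorname{top}(v)|\ge2$. A *mode* of $p$ is an element of $\operatorname{top}(p)$. The *centered* version of $v$ is $v-\operatorname{mean}(v)\mathbf 1$.

## 2 Failure sets of mixtures

**Definition 2.1** (Failure set). For two $k$-class losses, let $\mathcal L^t=(1-t)\mathcal L+t\mathcal L'$ and
$$\operatorname{Fail}(\mathcal L,\mathcal L')=\{t\in[0,1]:\mathcal L^t\text{ is not CC}\}.$$
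For $m$ losses, let $\mathcal L^t=\sum_it_i\mathcal L^i$ for $t\in\Delta^m$, and define $\operatorname{Fail}(\mathcal L^1,\dots,\mathcal L^m)\subseteq\Delta^m$ in the same way.

We now state our main result.

**Theorem 2.2.** *As $\mathcal L,\mathcal L'$ range over the CC losses with $k$ classes, the sets $\operatorname{Fail}(\mathcal L,\mathcal L')$ are exactly the following.*

1. *For $k=2$: the empty set.*
2. *For $k=3$: the sets $F\cup(0,c)$ and $F\cup(c,1)$, where $F\subset(0,1)$ is compact and $c\in[0,1]$.*
3. *For $k\ge4$: the $F_\sigma$ subsets of $(0,1)$.*

*For $k=3$, each compact $F$ is realized by $C^\infty$ templates. For $k\ge4$, each $F_\sigma$ set is realized by strongly convex templates.*

**Example 1.** The set $\mathbb Q\cap(0,1)$ gives two calibrated four-class losses whose mixture at $t\in(0,1)$ is CC if and only if $t$ is irrational. An $F_\sigma$ set of full measure that avoids $\mathbb Q$ gives a pair that is CC at every rational weight and fails at almost every weight.

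Item 3 is the case $m=2$ of the following.

**Theorem 2.3.** *Let $m\ge2$ and $k\ge m+2$. A set $E\subseteq\Delta^m$ is the failure set of $m$ losses with $k$ classes if and only if it is $F_\sigma$. The templates can be taken strongly convex.*

For instance, there are $m$ losses such that every mixture of $m-1$ of them is CC and no mixture involving all $m$ is.

**Remark 2.4** (The construction). We first build differentiable losses and a continuous family of ties $\zeta(\tau)$, $\tau\in\Delta^m$. The tie $\zeta(\tau)$ minimizes some conditional risk of $\mathcal L^t$ exactly when
$$\sum_i a_i(\tau)^2/a_i(t)\le1,$$
where $a$ is an injective affine map into the interior of $\Delta^m$. By the Cauchy–Schwarz inequality, this means $t=\tau$. We then insert a kink at $\zeta(\tau)$ for each $\tau\in E$. At a failing weight, one score vector is optimal for two distributions with different unique modes. No alternative to the argmax decoder can therefore repair the failure.

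## 3 Mixing with a totally regular loss

We next keep one summand totally regular and ask what is required of the other.

**Definition 3.1** (Top kink). A component $\mathcal L_y$ has a *top kink* at $v$ if, for some distinct $i,j\in\operatorname{top}(v)$, the function $s\mapsto\mathcal L_y(v+s(e_i-e_j))$ is not differentiable at $0$. A loss has a top kink if some component has one at some point.

**Theorem 3.2.** *Let $\mathcal L$ be CC and $\mathcal L'$ totally regular. If no truncation of $\mathcal L$ has a top kink, then $\operatorname{Fail}(\mathcal L,\mathcal L')=\emptyset$. Otherwise, $\operatorname{Fail}(\mathcal L,\mathcal L')\supseteq(c,1)$ for some $c<1$.*

The criterion does not involve $\mathcal L'$. A loss that mixes safely with the cross entropy therefore does so with every totally regular loss.

**Corollary 3.3.** *If $\mathcal L$ is CC and its template has a Lipschitz gradient, then every mixture of $\mathcal L$ with a totally regular loss is CC.*

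This covers the square loss on centered scores. The second alternative in Theorem 3.2 also occurs for a loss from the literature. With $x$ the centered version of $v$, the equally weighted *reinforced hinge loss* of Liu and Yuan (2011) is, up to scale,
$$\mathcal L^{\sf RH}_y(v)=(k-1-x_y)_++\sum_{j\ne y}(1+x_j)_+.$$

**Proposition 3.4.** *For $k\ge3$, $\mathcal L^{\sf RH}$ is CC and $\operatorname{Fail}(\mathcal L^{\sf RH},\mathcal L^{\sf CE})=(0,1)$.*

With five or more classes, the terminal interval in Theorem 3.2 is the only constraint that the cross entropy adds.

**Theorem 3.5.** *Let $k\ge5$. As $\mathcal L$ ranges over the CC losses, the nonempty sets $\operatorname{Fail}(\mathcal L,\mathcal L^{\sf CE})$ are exactly the $F_\sigma$ subsets of $(0,1)$ that contain $(c,1)$ for some $c<1$.*

## 4 Non-increasing and regular losses

Monotonicity removes all dependence on the weight.

**Theorem 4.1.** *If $\mathcal L,\mathcal L'$ are CC and non-increasing, then $\operatorname{Fail}(\mathcal L,\mathcal L')$ is $\emptyset$ or $(0,1)$. If both are regular and $k\le3$, it is $\emptyset$.*

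For $k\ge4$, regularity does not restore the sum rule. Let $\beta(a,\epsilon)=\frac12\big(a+\sqrt{a^2+\epsilon^2}\big)$ and $\epsilon(z)=\exp(-\sum_jz_j)$, and define
$$\psi(z)=\sum_{j=1}^{k-1}\Big[\beta\big(1-z_j,\epsilon(z)\big)^2+\beta\big(-k-z_j,\epsilon(z)\big)\Big].\tag{1}$$

**Theorem 4.2.** *For $k\ge4$, the loss $\mathcal L$ with template (1) is real-analytic, regular and CC. Nevertheless, $\operatorname{Fail}(\mathcal L,\mathcal L')=(0,1)$ for every totally regular $\mathcal L'$.*

The failing mixtures are themselves regular. Hence the word "totally" can be removed neither from the calibration theorem of Wang and Scott (2024) nor from its consequence for sums.

## 5 Discussion and Future Directions

With three or more classes, calibration of two convex summands does not imply calibration at any given weight in $(0,1)$. With four or more, it implies nothing about the failure set beyond its being $F_\sigma$. Theorems 3.2 and 4.1 identify what is recovered from total regularity of one summand, or from monotonicity of both. Two questions remain.

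• **Few classes.** We have not determined the failure sets against the cross entropy for $k\in\{3,4\}$, or those of $m\ge3$ losses when $k<m+2$.

• **Smooth templates.** The losses in Example 1 are not differentiable. Theorem 4.2 shows that an analytic template can acquire kinks under truncation. Can this produce every $F_\sigma$ failure set with analytic templates?

## References

P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.

L. Hui, M. Belkin and S. Wright. Cut your losses with squentropy. *ICML*, 2023.

D. Khurana, A. Thilagar, D. Kimpara and R. Frongillo. Consistency conditions for differentiable surrogate losses. *NeurIPS*, 2025.

Y. Liu and M. Yuan. Reinforced multicategory support vector machines. *J. Comput. Graph. Statist.*, 2011.

D. Pavlica. On the points of non-differentiability of convex functions. *Comment. Math. Univ. Carolin.*, 2004.

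H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Q. Shi, M. Reid, T. Caetano, A. van den Hengel and Z. Wang. A hybrid loss for multiclass and structured prediction. *IEEE TPAMI*, 2015.

A. Tewari and P. Bartlett. On the consistency of multiclass classification methods. *JMLR*, 2007.

Y. Wang and C. Scott. On classification-calibration of Gamma-Phi losses. *COLT*, 2023.

Y. Wang and C. Scott. Unified binary and multiclass margin-based classification. *JMLR*, 2024. arXiv:2311.17778.

R. Williamson and Z. Cranko. The geometry and calculus of losses. *JMLR*, 2023.

T. Zhang. Statistical analysis of some multi-category large margin classification methods. *JMLR*, 2004.

## Appendix A. Properties of ties

For an $n$-class loss, let $\mathcal Q(v)$ be the convex set of $n\times n$ matrices whose $y$-th row lies in $\partial\mathcal L_y(v)$ for each $y$. All rows sum to zero. Subdifferentials of finite convex functions add (Rockafellar, 1970, Theorem 23.8). Hence $v$ minimizes $C_p$ if and only if $p^\top Q=0$ for some $Q\in\mathcal Q(v)$.

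Call $v$ a *bad tie* if it minimizes $C_p$ for some $p$ that is not constant on $\operatorname{top}(v)$. Note that a kink of $\mathcal L_y$ in the direction $e_i-e_j$ means that $g_i-g_j$ is not constant over $g\in\partial\mathcal L_y(v)$.

We use two standard facts.

**(F1)** Suppose a finite convex function $f$ is bounded above on a sequence $z^r$, where $z^r/s_r\to d$ and $s_r\to\infty$. Then $f$ is everywhere non-increasing in the direction $d$. This follows by applying convexity at $(1-s/s_r)z+(s/s_r)z^r$ and letting $r\to\infty$. Since templates are nonnegative, the levels of $\mathcal L^t$ for $0<t<1$ are therefore the common levels of $\mathcal L$ and $\mathcal L'$. Its truncations are the mixtures of theirs.

**(F2)** Suppose a square matrix has zero row sums and nonnegative off-diagonal entries, and that its positive entries form a strongly connected graph. Then it has a strictly positive left null vector, namely the stationary distribution of the associated Markov chain.

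**Lemma A.1.** *Let $g\in\partial\mathcal L_y(v)$.*

*(a) If $i,j\ne y$ and $v_i>v_j$, then $g_i\ge g_j$.*

*(b) If $v_j\ne v_y$ and $\mathcal L_j(v)\le\mathcal L_y(v)$, then $(v_y-v_j)(g_y-g_j)\ge0$.*

*Both inequalities are strict if the loss is strictly convex.*

*Proof.* Let $T$ swap coordinates $i$ and $j$. Then $\mathcal L_y(Tv)\ge\mathcal L_y(v)-(v_i-v_j)(g_i-g_j)$, strictly under strict convexity. In (a), the left side is $\mathcal L_y(v)$. In (b), take $i=y$, so that it is $\mathcal L_j(v)$. ∎

**Lemma A.2.** *Let $i,j\in\operatorname{top}(v)$ be distinct, let $T$ swap them, and let $Q\in\mathcal Q(v)$.*

*(a) If $p^\top Q=0$ and no $\mathcal L_y$ with $p_y>0$ has a top kink at $v$, then $(p_i-p_j)(Q_{ij}-Q_{ii})=0$.*

*(b) Suppose $Q=TQT$ and $\mathcal L_y$ has a kink at $v$ in the direction $e_i-e_j$. If every $Q'\in\mathcal Q(v)$ near $Q$ has a left null distribution $p$ with $p_y>0$, then $v$ is a bad tie.*

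*(c) If $Q$ has positive off-diagonal entries and there is a top kink at $v$, then $v$ is a bad tie.*

*Proof.* Since $Tv=v$, the set $\mathcal Q(v)$ is invariant under $Q\mapsto TQT$.

(a) We may assume $p_i+p_j>0$. Invariance and the absence of kinks give $Q_{yi}=Q_{yj}$ for every $y\notin\{i,j\}$ with $p_y>0$. They also give $Q_{ji}-Q_{jj}=Q_{ij}-Q_{ii}$. Now expand $p^\top Q(e_i-e_j)=0$.

(b) Form $Q'$ by moving row $y$ slightly towards a subgradient $g$ with $g_i-g_j\ne Q_{yi}-Q_{yj}$, and take the corresponding $p$. If $p_i=p_j$, then $p^\top Q(e_i-e_j)=0$ by symmetry. This forces $p^\top Q'(e_i-e_j)\ne0$, a contradiction.

(c) Take $i,j$ from the kink, and apply (b) and (F2) to $(Q+TQT)/2$. ∎

Define the *gap*
$$\gamma(\mathcal L)=\inf\{\psi(z):\min z\le0\}-\inf\psi.$$
It is positive exactly when Definition 1.1 holds at the vertices of $\Delta^k$. In particular, CC losses have positive gap.

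Call a loss *oriented* if $\psi$ is semi-coercive and, for every level $n$, the function $s\mapsto\psi^{(n)}(s\mathbf 1)$ has negative right derivative at $0$. Totally regular losses are oriented, and so are mixtures of oriented losses.

**Lemma A.3.** *If $\gamma(\mathcal L)>0$, then $\mathcal L$ is oriented and every truncation has positive gap.*

*Proof.* Averaging the coordinates does not increase $\psi$. So there is $u=s_0\mathbf 1$ with $\psi(u)<\inf\psi+\gamma$, and necessarily $s_0>0$.

For a level $n$, we have $\psi^{(n)}(s_0\mathbf 1)\le\psi(u)$, whereas $\psi^{(n)}(w)\ge\inf\psi+\gamma$ whenever $\min w\le0$. This gives the positive gap and, by convexity, the negative right derivative.

Suppose $\psi(z^r)\le c$ and $z^r_1\to-\infty$. The segment from $u$ to $z^r$ meets $\{z_1=0\}$ at a parameter $\theta_r\to0$. Then $\inf\psi+\gamma\le(1-\theta_r)\psi(u)+\theta_rc$, which is false for large $r$. So $\psi$ is semi-coercive. ∎

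**Lemma A.4.** *Let $\mathcal L$ be strictly convex, and suppose $s\mapsto\psi(s\mathbf 1)$ has negative right derivative at $0$. If $v$ minimizes $C_p$, then $\operatorname{top}(v)$ contains a mode of $p$. If moreover there is no top kink at $v$, then $p$ is constant on $\operatorname{top}(v)$.*

*Proof.* Take $Q\in\mathcal Q(v)$ with $p^\top Q=0$. No column of $Q$ can strictly exceed another in every row.

Let $y$ minimize $\mathcal L_y(v)$, and suppose $v_a>v_y$ for some $a$. If $v_y=\min v$, the margins $z$ of class $y$ have negative mean. Then $\mathcal L_y(v)\ge\psi(\operatorname{mean}(z)\mathbf 1)>\psi(0)$, so $C_p(v)>C_p(0)$, which is impossible.

Hence $v_b<v_y$ for some $b$. Lemma A.1 gives
$$Q_{aa}>Q_{ay}>Q_{ab},\qquad Q_{ba}>Q_{by}>Q_{bb},\qquad Q_{ja}>Q_{jb}\quad(j\ne a,b).$$
Column $a$ then exceeds column $b$, which is also impossible.

Top classes have equal losses, so $\operatorname{top}(v)$ is exactly the set of classes of least loss. Swapping $i\in\operatorname{top}(v)$ with $j\notin\operatorname{top}(v)$ changes $C_p$ by $(p_j-p_i)(\mathcal L_i(v)-\mathcal L_j(v))$. Thus $p_i\ge p_j$, which proves the first claim.

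Now suppose there is no top kink at $v$, and $p_a\ne p_{a'}$ for some $a,a'\in\operatorname{top}(v)$. By Lemma A.2(a), $Q_{aa}=Q_{aa'}$.

If $v$ is constant, then row $a$ has equal off-diagonal entries by symmetry, so it is zero. This would make $0$ a minimizer of $\psi$, contrary to the hypothesis.

Otherwise take $b\notin\operatorname{top}(v)$. Lemma A.1 gives $Q_{aa}=Q_{aa'}>Q_{ab}$, $Q_{ba}>Q_{bb}$, and $Q_{ja}>Q_{jb}$ for all other $j$. Again column $a$ exceeds column $b$. ∎

**Proposition A.5.** *If a truncation of $\mathcal L$ has a bad tie, then $\mathcal L$ is not CC. The converse holds if $\mathcal L$ is oriented.*

*Proof.* Let $n$ be a level, $q\in\Delta^n$ and $p=(q,0)$. Averaging the last $k-n$ scores does not increase $C_p$, and neither does lowering them together. Hence $\inf C_p=\inf C^{(n)}_q$, where $C^{(n)}_q$ is the conditional risk of $\mathcal L^{(n)}$. If $u$ is a bad tie witnessed by $q$, then the vectors $(u,-s,\dots,-s)$ violate Definition 1.1 as $s\to\infty$.

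Conversely, suppose Definition 1.1 fails at $(p,y)$. Take a minimizing sequence for $C_p$ with $v^r_y=\max v^r=0$. By semi-coercivity, $v^r_j$ is bounded whenever $p_j>0$. After passing to a subsequence and relabeling, the first $n$ coordinates converge to some $u\in\mathbb R^n$ and the others tend to $-\infty$. The set $[n]$ contains $y$ and the support of $p$. So $n\ge2$ and $p=(q,0)$.

If $n<k$, replace the last $k-n$ coordinates by their mean. The sequence remains minimizing, and (F1) shows that $n$ is a level. Since $C_p(v^r)\ge C^{(n)}_q(v^r_1,\dots,v^r_n)$, the limit $u$ minimizes $C^{(n)}_q$. Its top contains the non-mode $y$. We may take $u$ centered.

Add $\epsilon\|x\|^2$ to every component of $\mathcal L^{(n)}$, where $x$ is the centered score vector. The resulting loss satisfies the hypotheses of Lemma A.4. Its centered minimizer $u^\epsilon$ at $q$ therefore has a mode in its top. Also,
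$$\|u^\epsilon\|\le\|u\|,\qquad C^{(n)}_q(u^\epsilon)\le C^{(n)}_q(u)+\epsilon\|u\|^2.$$
A limit point $u'$ as $\epsilon\to0$ is thus a minimizer of $C^{(n)}_q$ with a mode in its top.

Every point of the segment $[u,u']$ is a minimizer. The points whose top contains a mode, and those whose top contains a non-mode, form two nonempty closed sets that cover the segment. They intersect, and a common point is a bad tie. ∎

**Lemma A.6.** *If $\mathcal L,\mathcal L'$ are CC and $0<t<1$, then no constant vector is a bad tie of a truncation of $\mathcal L^t$.*

*Proof.* By symmetry and Lemma A.3, $\partial\psi^{(n)}(0)$ contains $-c\mathbf 1$ for some $c>0$. So $\mathcal Q(0)$ contains the matrix whose off-diagonal entries all equal $c$. By Lemma A.2(c) and Proposition A.5, there is no top kink at $0$. This matrix is therefore the only element of $\mathcal Q(0)$.

The same holds for $\mathcal L'$, and hence for $\mathcal L^t$. The only left null distribution of such a matrix is uniform. ∎

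**Lemma A.7.** *For any losses $\mathcal L^1,\dots,\mathcal L^m$, the function $t\mapsto\gamma(\mathcal L^t)$ is continuous and the failure set is $F_\sigma$.*

*Proof.* For nonempty $A\subseteq\mathbb R^k$, the function $\omega\mapsto\inf_{v\in A}\sum_{i,y}\omega_{iy}\mathcal L^i_y(v)$ on $\Delta^{mk}$ is finite, concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2).

Put $\omega_{iy}=t_ip_y$. It follows that the difference $\Gamma_y(t,p)$ between the two sides of Definition 1.1 for $\mathcal L^t$ is continuous. Now $\gamma(\mathcal L^t)=\Gamma_2(t,e_1)$. The failure set is the union, over $y\in[k]$ and integers $r\ge1$, of the projections of the compact sets
$$\{(t,p):\Gamma_y(t,p)=0,\ p_y\le\max p-1/r\}.\qquad∎$$

## Appendix B. Proofs of Theorems 2.3 and 3.5

### B.1 Inserting kinks

Let $Z$ be a countable union of compact subsets of
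$$\Big\{x\in\mathbb R^k:\ \textstyle\sum_jx_j=0,\ \ x_1=x_2>\max_{j\ge3}x_j\Big\}.$$

**Lemma B.1.** *There is a symmetric $\kappa:\mathbb R^k\to[0,\infty)$ that vanishes at all ties and makes $\|\cdot\|^2+\kappa$ convex. At a tie $x$, it has the following behavior as $u\to0$.*

*(a) If no permutation of $x$ lies in $Z$, then $\kappa(x+u)=o(\|u\|)$.*

*(b) If $x\in Z$, there are $\alpha,\alpha'>0$ with*
$$\alpha|u_1-u_2|-o(\|u\|)\le\kappa(x+u)\le\alpha'|u_1-u_2|+o(\|u\|).$$

*Proof.* If $Z=\emptyset$, take $\kappa=0$. Otherwise write $Z=\bigcup_{r\ge1}Z_r$ with each $Z_r$ compact. Choose positive $\rho_r\downarrow0$ such that $\rho_r<\zeta_1-\max_{j\ge3}\zeta_j$ for all $\zeta\in Z_r$. For $\zeta\in Z_r$, define the cap
$$c_{r,\zeta}(x)=\big[2\rho_r(x_1-x_2)-\|x-\zeta\|^2\big]_+=\big[2\rho_r^2-\|x-\zeta-\rho_r(e_1-e_2)\|^2\big]_+.$$

The cap is $3\rho_r$-Lipschitz and is supported on a closed ball of radius $\sqrt2\rho_r$. On this ball, $x_1\ge x_2$, with equality only at $\zeta$. Also $x_1-x_j\ge\zeta_1-\zeta_j-\rho_r>0$ for $j\ge3$. So $\zeta$ is the only tie in the ball, and the cap vanishes at all ties.

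Let $\kappa(x)=\sup c_{r,\zeta}(\sigma x)$, over all $r$, all $\zeta\in Z_r$ and all coordinate permutations $\sigma$. Then $\kappa$ is bounded and symmetric. Moreover, $\|x\|^2+\kappa(x)$ is the supremum of $\|x\|^2$ and a family of affine functions, so it is convex.

Fix a tie $x$ and an integer $N$. The caps with $r>N$ are at most $3\rho_N\|u\|$ at $\sigma(x+u)$. If $r\le N$ and $\sigma x\notin Z_r$, the union of the balls belonging to $Z_r$ is compact and misses $\sigma x$. Those caps therefore vanish for small $u$. Since $N$ is arbitrary, (a) follows.

If $x\in Z$ and $\sigma x\in Z_r$, then $\sigma$ preserves $\{1,2\}$. The corresponding caps are then at most $2\rho_1|u_1-u_2|$, which gives the upper bound in (b). For the lower bound, take $\zeta=x$ and let $\sigma$ be the identity or the swap of $1$ and $2$. ∎

Now let $\Phi:\mathbb R^k\to\mathbb R$ be symmetric and differentiable, with $\Phi-2\epsilon\|\cdot\|^2$ convex for some $\epsilon>0$. Let $w:\mathbb R\to(0,\infty)$ be bounded, continuous and non-increasing. With $x$ the centered version of $v$, set
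$$\mathcal L_y(v)=\Phi(x)+\epsilon\kappa(x)-\int_0^{x_y}w(s)\,ds+K.\tag{2}$$
The function $\Psi=\Phi+\epsilon\kappa$ is strongly convex, and the negative of the integral is convex. So for a large constant $K$, (2) is a loss with strongly convex template. Define
$$S(x)=\sum_{j=1}^k\frac{\partial_j\Phi(x)-\min_i\partial_i\Phi(x)}{w(x_j)}.$$

**Proposition B.2.** *The loss (2) fails to be CC if and only if $S(\zeta)\le1$ for some $\zeta\in Z$.*

*Proof.* By strong convexity, both infima in Definition 1.1 are attained. A centered $x$ minimizes $C_p$ if and only if
$$p_j=\frac{G_j-\nu}{w(x_j)}\quad(j\in[k])\tag{3}$$
for some $G\in\partial\Psi(x)$ and $\nu\in\mathbb R$.

If $x_i>x_j$, then symmetry and strict convexity give $G_i>G_j$, as in Lemma A.1(a). Since $w(x_i)\le w(x_j)$, we get $p_i>p_j$. Thus CC fails exactly when there is a bad tie.

Suppose $x$ is a tie that is not a permutation of a point of $Z$. Lemma B.1(a) gives $G=\nabla\Phi(x)$, which is constant on $\operatorname{top}(x)$. By (3), the tie is not bad.

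At $\zeta\in Z$, Lemma B.1(b) shows that the subgradients of $\Psi$ are $\nabla\Phi(\zeta)+\theta(e_1-e_2)$, where $\theta$ ranges over an interval with $0$ in its interior. The minimum of $\partial_i\Phi(\zeta)$ is attained only at indices $i\ge3$.

If (3) holds at $\zeta$, then $p\ge0$ forces $\nu\le\min_i\partial_i\Phi(\zeta)$. On summing (3), the terms in $\theta$ cancel, and we obtain $1\ge S(\zeta)$.

Conversely, suppose $S(\zeta)\le1$. Choose $\nu\le\min_i\partial_i\Phi(\zeta)$ so that the right sides of (3) sum to $1$, and take $\theta>0$ small. Then (3) defines a distribution with unique mode $1$, so $\zeta$ is a bad tie. Replacing $\theta$ by $-\theta$ gives unique mode $2$, as asserted in Remark 2.4. ∎

### B.2 Proof of Theorem 2.3

Necessity is Lemma A.7. For sufficiency, let $E\subseteq\Delta^m$ be $F_\sigma$.

Let $\bar a\in\Delta^m$ have $\bar a_i\propto8^{-i}$. For a small $\eta>0$, put
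$$a(t)=(1-\eta)\bar a+\eta t,\qquad M_i=2^i/\bar a_i.$$
Let $B_1=\{1,2\}$, and let $B_i=\{i+1\}$ for $2\le i\le m$. For $\tau\in\Delta^m$, define $\xi(\tau)\in\mathbb R^k$ by
$$\xi_j(\tau)=\frac{M_i\,a_i(\tau)^2}{|B_i|}\quad(j\in B_i),\qquad \xi_j(\tau)=0\quad(j\ge m+2).$$
Since $k\ge m+2$, we have $\min\xi(\tau)=0$. Let $\zeta(\tau)$ be the centered version of $\xi(\tau)$. Let $I_i$ be the compact interval of values that $\zeta_j$ takes for $j\in B_i$.

At $\eta=0$, the block values of $\xi$ are proportional to $4^{-i}/|B_i|$, which is strictly decreasing in $i$. Also $M_ia_i=2^i$ is strictly increasing. Fix $\eta>0$ so small that the intervals satisfy $I_1>\dots>I_m$ and that $M_ia_i(t)$ increases with $i$ for every $t$.

Let $w_t$ equal $M_ia_i(t)$ on $I_i$. Interpolate linearly between these intervals, and extend by constants beyond them. Then $w_t$ is positive, bounded, continuous and non-increasing, and it depends affinely on $t$.

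Apply (2) with $\Phi=\|\cdot\|^2/2$, $\epsilon=1/4$ and $Z=\zeta(E)$. Let $\mathcal L^i$ be the loss obtained from $w_{e_i}$. Then $\mathcal L^t$ is the loss obtained from $w_t$, and for this loss
$$S(\zeta(\tau))=\sum_{i=1}^m\frac{a_i(\tau)^2}{a_i(t)}=1+\sum_{i=1}^m\frac{(a_i(\tau)-a_i(t))^2}{a_i(t)}.$$
This is at most $1$ exactly when $\tau=t$. By Proposition B.2, the failure set is $E$. ∎

### B.3 Proof of Theorem 3.5

Necessity follows from Lemma A.7 and Theorem 3.2, which is proved in Appendix D.

For sufficiency, use the parameter $\lambda=t/(1-t)$. We are given an $F_\sigma$ set $E\subseteq(0,\infty)$ that contains some $[\Lambda,\infty)$. We must construct $\mathcal L$ such that, for $\lambda\ge0$, the loss $\mathcal L+\lambda\mathcal L^{\sf CE}$ fails exactly when $\lambda\in E$.

For $\tau\in[0,\Lambda]$, let $\theta=\tau/(4\Lambda)$. Let $\zeta(\tau)\in\mathbb R^k$ be the centered version of
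$$(2+\theta,\ 2+\theta,\ 1-\theta,\ -\theta,\ -N,\dots,-N),$$
where $N$ is large. The mean of this vector does not depend on $\tau$. Let $\pi(\tau)$ be its softmax, and let $(\omega_1,\dots,\omega_4)=(1,1,2,3)$.

Partial fractions give polynomials $r_1=r_2,r_3,r_4$, independent of $N$, such that
$$P_\tau(\lambda):=\frac{(\lambda-\tau)^2(\Lambda-\lambda)}{(\lambda+1)(\lambda+2)(\lambda+3)}=-1+\sum_{j=1}^4\frac{r_j(\tau)}{\lambda+\omega_j}.$$
For $j\le4$, define the functions $b_j=\omega_j(\pi_j-\pi_k)+k\pi_kr_j$ of $\tau$.

Put $D=2e^{2+2\theta}+e+1$. As $N\to\infty$, we have convergence in $C^1[0,\Lambda]$:
$$b_1=b_2\to e^{2+2\theta}/D,\qquad b_3\to2e/D,\qquad b_4\to3/D.$$
These limits take values in $(0.39,0.44)$, $(0.19,0.30)$ and $(0.10,0.17)$, respectively. Their derivatives are respectively positive, negative and negative, as are those of $\zeta_1,\zeta_3,\zeta_4$.

For $N$ large, the prescriptions
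$$f'(\zeta_j(\tau))=b_j(\tau)\quad(j\le4),\qquad f'(\zeta_k)=0$$
therefore define a strictly increasing function on three disjoint intervals and one point. Extend it piecewise linearly to a continuous $f':\mathbb R\to\mathbb R$ whose slopes are all at least some $4\epsilon>0$. Let $f$ be an antiderivative. Choose a continuous non-increasing $w:\mathbb R\to[1,3]$ with $w(\zeta_j(\tau))=\omega_j$ for $j\le4$.

Let $\mathcal L$ be (2) with $\Phi(x)=\sum_jf(x_j)$ and $Z=\zeta(E\cap(0,\Lambda])$. Then $\mathcal L+\lambda\mathcal L^{\sf CE}$ also has the form (2), with $\Phi(x)+\lambda\log\sum_je^{x_j}$ in place of $\Phi$ and $w+\lambda$ in place of $w$. For this loss,
$$S(\zeta(\tau))=\sum_{j=1}^4\frac{b_j+\lambda(\pi_j-\pi_k)}{\omega_j+\lambda}=(1-k\pi_k)+k\pi_k\sum_{j=1}^4\frac{r_j}{\lambda+\omega_j}=1+k\pi_kP_\tau(\lambda).$$
This is at most $1$ exactly when $\lambda=\tau$ or $\lambda\ge\Lambda$. By Proposition B.2, failure occurs exactly for $\lambda\in E$. In particular, $\mathcal L$ itself is CC. ∎

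## Appendix C. Proof of Theorem 2.2

Item 1 follows from the criterion of Bartlett et al. (2006) recalled in the introduction. Item 3 follows from Theorem 2.3. So let $k=3$.

Up to shifts and permutations, the non-constant ties are $v_s=(0,0,-s)$ with $s>0$. Let
$$\mu(s)=\max\{g_3:g\in\partial\mathcal L_1(v_s)\},$$
and let $H(s)$ be the set of maximizing subgradients. The number $-\mu(s)$ is the left derivative of $s\mapsto\psi(0,s)$. Hence $\mu$ is non-increasing.

**Lemma C.1.** *Let $k=3$ and $\gamma(\mathcal L)>0$. Then $v_s$ is a bad tie if and only if one of the following holds:*

- *$\mu(s)>0$ and there is a top kink at $v_s$;*
- *$\mu(s)=0$ and $H(s)$ has more than one element.*

*Proof.* We have $\mathcal L_3(v_s)=\psi(-s,-s)$, so Lemma A.3 gives $Q_{33}<0$ for all $Q\in\mathcal Q(v_s)$. Also $Q_{13},Q_{23}\le\mu(s)$.

If $\mu(s)<0$, the third column of every $Q$ is negative. Then $v_s$ minimizes no conditional risk.

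If $\mu(s)>0$, take $g\in H(s)$. By Lemma A.1(a), $g_2\ge g_3>0$. Use $g$ as row 1 and $(g_2,g_1,g_3)$ as row 2. As row 3, use a subgradient whose first two entries are equal. The resulting matrix has positive off-diagonal entries, so any top kink makes $v_s$ bad by Lemma A.2(c). If there is no top kink, then $Q_{12}-Q_{11}$ has the same positive value for all $Q$. In that case $v_s$ is not bad, by Lemma A.2(a).

If $\mu(s)=0$, the elements of $H(s)$ have the form $(-d,d,0)$. Here $d\ge0$ by Lemma A.1(a), and $d\ne0$ because $\psi(0,s)>\inf\psi$. The third column of $p^\top Q=0$ forces $p_3=0$. It also forces each row of positive weight to have third entry $0$. What remains is the equation $p_1d=p_2d'$, where $d,d'$ come from elements of $H(s)$. It has a solution with $p_1\ne p_2$ exactly when $|H(s)|>1$. ∎

**Necessity.** Let $\mathcal L,\mathcal L'$ be CC, and let $F=\{t:\gamma(\mathcal L^t)=0\}$. By Lemma A.7, $F$ is a compact subset of $(0,1)$, and it is contained in the failure set. For $t\in(0,1)\setminus F$, Proposition A.5 and Lemma A.6 show that $\mathcal L^t$ fails exactly when some $v_s$ is a bad tie.

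For the mixture, $\mu_t=(1-t)\mu_0+t\mu_1$ and $H_t=(1-t)H_0+tH_1$. Thus the presence of a top kink at $v_s$ does not depend on $t\in(0,1)$. Neither does the stronger property $|H_t(s)|>1$. By Lemma C.1, the failure set is $F\cup\bigcup_{s>0}J_s$, where each $J_s$ is one of
$$\emptyset,\qquad\{t\in(0,1):\mu_t(s)>0\},\qquad\{t\in(0,1):\mu_t(s)\ge0\}.$$

If $J_s$ is neither $\emptyset$ nor $(0,1)$, then $\mu_0(s)$ and $\mu_1(s)$ have strictly opposite signs. Both functions are non-increasing, so only one of the two sign patterns can occur as $s$ varies.

After exchanging $\mathcal L$ and $\mathcal L'$ if necessary, every $J_s$ is therefore closed upward in $(0,1)$. Their union is either $(c,1)$ with $c\in[0,1]$, or $[c,1)$ with $c\in(0,1)$. In the second case, add $c$ to $F$.

**Sufficiency.** By symmetry, it suffices to realize $F\cup(c,1)$.

Choose a $C^\infty$ function $h:\mathbb R\to[0,1]$ with zero set $1+F$ and $|h''|\le1$. A sum of bump functions with rapidly decreasing weights will do. Taylor's theorem gives $0\le h(a)+h'(a)u+u^2/2$ for all $u$, and hence the classical inequality $h'^2\le2h$.

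In the coordinates $a=z_1+z_2$ and $b=z_1-z_2$, define
$$G_t(z)=160(a-1-t)^2+h(a)b^2.$$
For $|b|\le8$, the Hessian of $G_t$ in $(a,b)$ has nonnegative diagonal entries. Its determinant is
$$2h(320+h''b^2)-4h'^2b^2\ge2h(320-5b^2)\ge0.$$
So $G_t$ is convex on this strip.

We next extend $G_0$ and $G_1$ from a disc to the plane. Let $\chi$ be smooth, even and convex, with $\chi(u)=|u|$ for $|u|\ge1$. The smoothed maximum $\widetilde\max(u,u')=\frac12(u+u'+\chi(u-u'))$ is convex and non-decreasing in each argument.

Put $U=N(a^2+b^2-56)$. For $i=0,1$, define $\psi_i=\widetilde\max(G_i,U)$ where $a^2+b^2<64$, and $\psi_i=U$ elsewhere. For $N$ large, $\psi_i=U$ already where $a^2+b^2\ge60$, and $\psi_i=G_i$ on the disc $a^2+b^2\le49$. Thus $\psi_i$ is a coercive $C^\infty$ template. On that disc, $(1-t)\psi_0+t\psi_1$ equals $G_t$ plus a constant.

The derivative of $s\mapsto G_c(0,s)$ is negative at $0$ and at least $320-9\sqrt2$ at $3$. Let $\bar s\in(0,3)$ be a zero of it. Let $\mathcal L$ and $\mathcal L'$ have the templates
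$$\psi_0(z)+(-\bar s-z_1)_++(-\bar s-z_2)_+\qquad\text{and}\qquad\psi_1(z).$$
When $c=1$, omit the two hinge terms, so that both templates are $C^\infty$.

For every $t\in[0,1]$, the point $\frac{1+t}2(1,1)$ is a local minimizer of the mixed template, and hence a global one.

If $t\in F$, then $(0,1+t)$ is also a minimizer. So $\gamma(\mathcal L^t)=0$ and CC fails.

If $t\notin F$, the minimizer is unique, and coercivity gives $\gamma(\mathcal L^t)>0$. The only level is $3$. Constant vectors are not bad ties, because the template is differentiable at $0$ with equal negative partial derivatives. Each $H_t(s)$ is a single point. A top kink occurs at $v_s$ exactly when $s=\bar s$, $t<1$ and the hinge terms are present. Finally, $\mu_t(\bar s)=320(t-c)$. By Lemma C.1 and Proposition A.5, $\mathcal L^t$ fails exactly when $c<t<1$.

The failure set is therefore $F\cup(c,1)$. It contains neither $0$ nor $1$, so both losses are CC. ∎

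## Appendix D. Proofs of Theorem 3.2, Corollary 3.3 and Proposition 3.4

*Proof of Theorem 3.2.* Let $0<t<1$. The loss $\mathcal L^t$ is oriented and has the same levels as $\mathcal L$. Its truncations are strictly convex and have the same top kinks as those of $\mathcal L$.

If there are no top kinks, Lemma A.4 rules out bad ties. Then $\mathcal L^t$ is CC by Proposition A.5. The same argument applies to $\mathcal L'$ itself.

Suppose instead that $\mathcal L^{(n)}$ has a top kink at $v$, and let $Q$ be a subgradient matrix of $\mathcal L^{(n)}$ there. By regularity, the gradient matrix $Q'$ of $\mathcal L'^{(n)}$ at $v$ has positive off-diagonal entries. So does $(1-t)Q+tQ'$ for all $t$ near $1$. For these $t<1$, Lemma A.2(c) and Proposition A.5 show that CC fails. ∎

*Proof of Corollary 3.3.* For some constant $B$, we have $\psi(z+u)+\psi(z-u)-2\psi(z)\le B\|u\|^2$ for all $z,u$. This inequality passes to every truncation and excludes kinks. ∎

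*Proof of Proposition 3.4.* For centered $x$, we have $C_p(x)=\sum_jc_j(x_j)$, where
$$c_j(s)=p_j(k-1-s)_++(1-p_j)(1+s)_+.$$
The slopes of $c_j$ are $-p_j$, $1-2p_j$ and $1-p_j$, with breaks at $-1$ and $k-1$. Since $C_p$ is polyhedral and nonnegative, both infima in Definition 1.1 are attained.

Suppose a minimizer has $x_2=\max x\ge0$ although $p_1>p_2$. If $x_1<k-1$, moving score from class $2$ to class $1$ changes $C_p$ at a rate of at most $2(p_2-p_1)<0$. Otherwise $x_1,x_2\ge k-1$, so some $x_j<-1$. Moving score from class $2$ to class $j$ then has rate at most $-p_j-(1-2p_2)$, which is negative because $p_2<1/2$. Both cases contradict minimality, so $\mathcal L^{\sf RH}$ is CC.

Now fix $\lambda>0$. Let $x=(k-1,k-1,-b,\dots,-b)$ with $b=2(k-1)/(k-2)>1$, and let $\pi$ be its softmax. Consider $p=(p_1,p_2,q,\dots,q)$. The vector $x$ is optimal at $p$ for $\mathcal L^{\sf RH}+\lambda\mathcal L^{\sf CE}$ exactly when
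$$-q+\lambda(\pi_3-q)-\lambda(\pi_j-p_j)\in[1-2p_j,\,1-p_j]\qquad(j=1,2).$$
For $p_1=p_2=a:=\frac12(1-(k-2)q)$, this becomes
$$0\le\tfrac{\lambda k}2(\pi_3-q)-(k-1)q\le a.$$

The middle expression decreases in $q$ and vanishes at some $q^*\in(0,\pi_3)$, where $a>0$. Both inequalities are therefore strict for $q$ slightly below $q^*$. So $x$ remains optimal when $(p_1,p_2)=(a+\delta,a-\delta)$ for small $\delta>0$, and it is a bad tie. ∎

## Appendix E. Proofs of Theorems 4.1 and 4.2

**Lemma E.1.** *Let $\mathcal L$ be non-increasing with $\gamma(\mathcal L)>0$, and let $v$ be a tie. Draw an edge $y\to j$, for $j\ne y$, if some $g\in\partial\mathcal L_y(v)$ has $g_j>0$. Let $R$ consist of $\operatorname{top}(v)$ and all classes reachable from it. Then $v$ is a bad tie if and only if some $\mathcal L_y$ with $y\in R$ has a top kink at $v$.*

*Proof.* Every $Q\in\mathcal Q(v)$ has nonnegative off-diagonal entries. No row is zero, because every class has a nonpositive margin and $\gamma>0$. By Lemma A.1(a), each row $y$ therefore has a positive entry in $\operatorname{top}(v)\setminus\{y\}$. By symmetry, all edges within $\operatorname{top}(v)$ are present. Thus the graph is strongly connected on $R$, and no edge leaves $R$.

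Suppose $p^\top Q=0$, and sum the columns indexed by $R$. Rows in $R$ have sum zero over these columns, and all other rows have positive sum. So $p$ is supported on $R$. If no class in $R$ has a top kink, then Lemma A.2(a) and $Q_{ij}-Q_{ii}>0$ show that $p$ is constant on $\operatorname{top}(v)$.

Conversely, suppose $y\in R$ has a top kink in the direction $e_i-e_j$. By averaging, there is $Q=TQT\in\mathcal Q(v)$ that is positive on every edge. The same holds for every nearby $Q'\in\mathcal Q(v)$. By (F2), each such $Q'$ has a left null distribution with support $R$. Now apply Lemma A.2(b). ∎

*Proof of Theorem 4.1.* For a non-increasing loss,
$$\gamma=\psi^{(2)}(0)-\lim_{s\to\infty}\psi^{(2)}(s).$$
So $\gamma(\mathcal L^t)$ is affine in $t$, and hence positive. By Lemma A.3, Lemma E.1 applies to every truncation of $\mathcal L^t$.

For $0<t<1$, the edges and top kinks of the mixture are the unions of those of its summands. The bad ties thus do not depend on $t\in(0,1)$. By Proposition A.5, neither does calibration.

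If both losses are regular, level $k$ has no kinks and hence no bad ties. At level $2$, every tie is constant, and Lemma A.6 applies. For $k\le3$ there are no other levels. ∎

*Proof of Theorem 4.2.* **Regularity.** For $\epsilon>0$, the function $\beta$ is analytic, positive and jointly convex. Both its partial derivatives are positive, and it is strictly convex in $a$. It also satisfies
$$a_+\le\beta(a,\epsilon)\le a_++\epsilon/2.\tag{4}$$
Hence (1) is analytic, symmetric and convex, with negative partial derivatives. It is semi-coercive because $\psi(z)\ge(1-z_j)_+^2$ for every $j$.

For strict convexity, restrict $\psi$ to a line with direction $d\ne0$. If $\sum_jd_j\ne0$, then $\epsilon(z)$ is strictly convex on the line, and so is each $\beta(-k-z_j,\epsilon(z))$. If $\sum_jd_j=0$, then $\epsilon(z)$ is constant, and that term is strictly convex for any $j$ with $d_j\ne0$. So $\mathcal L$ is regular.

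**Calibration.** By (4), $\inf\psi=0$ and $\gamma(\mathcal L)\ge1$. For $n<k$, (4) also gives
$$\psi^{(n)}(z)=\sum_{j=1}^{n-1}\phi(z_j),\qquad\phi(s)=(1-s)_+^2+(-k-s)_+.$$

At level $k$ there are no kinks. At a level $n<k$, an edge $y\to j$ requires $v_y-v_j<1$. Every $y\in R$ therefore has $v_y>\max v-k$. All its margins exceed $-k$, so $\mathcal L^{(n)}_y$ is differentiable at $v$. By Lemma E.1 and Proposition A.5, $\mathcal L$ is CC.

**Failure.** Let $\mathcal L'$ be totally regular and $0<t<1$. Since $3<k$, the component $\mathcal L^{(3)}_3$ has a top kink at $v=(0,0,-k)$. Every subgradient matrix of $(\mathcal L^t)^{(3)}$ at $v$ has positive off-diagonal entries, because those of $\mathcal L^{(3)}$ are nonnegative and those of $\mathcal L'^{(3)}$ are positive. By Lemma A.2(c), $v$ is a bad tie. By Proposition A.5, $\mathcal L^t$ is not CC. ∎
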